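# A mesh-independent R-regularized Newton scheme for H¹-regularized models with Huberized concave priors and noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract** The $R$-regularized Newton scheme of Hintermüller and Wu converges superlinearly in finite dimensions, provided that its iterates converge and all generalized Hessians at the limit are positive definite. A two-phase version of the scheme is analyzed here in function space. The models considered are $H^1$-regularized, have a Huberized concave prior, and use a power of the inverse Dirichlet Laplacian as forward operator. They include sparse elliptic optimal control. The second derivative of the prior is assumed to be bounded and Lipschitz away from zero, and the data to carry Gaussian noise in a specified finite set of Fourier modes. Nothing is assumed about the limit. With probability at least $1-\delta$, the scheme enters a region of superlinear convergence to a strict local minimizer after a number of steps that is bounded uniformly over all sufficiently fine Galerkin discretizations. For a randomized variant, started independently of the noise, this bound is polynomial in the model parameters, the inverse noise level and $1/\delta$. For the undiscretized control problem in at most three dimensions, with noise in all modes, the local rate is almost surely Q-quadratic.

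**Keywords** Sparsity · Concave priors · Semismooth Newton method · Mesh independence · Superlinear convergence · Smoothed complexity

## 1 Introduction

Concave priors, such as the bridge, fraction and logarithmic priors, are a common means of computing sparse solutions in imaging, statistics and optimal control [11, 12, 14, 15]. For a general class of such models, Hintermüller and Wu [12] smooth the prior by a Huber relaxation. They then apply a semismooth Newton method whose indefinite Hessian is corrected by a multiple of a structured matrix $R$. Their main result [12, Theorem 3.8] asserts superlinear convergence in finite dimensions under two hypotheses: the iterates converge to a stationary point, and all generalized Hessians at that point are positive definite.

Both hypotheses concern the unknown limit, and the theorem does not say when fast convergence begins. This matters especially for the sparse optimal control problem of [12, Sect. 4.4], which is posed in $H_0^1(\Omega)$. The coefficient of its Hessian jumps wherever the control crosses the Huber threshold. The region of fast convergence might therefore shrink, and the time needed to reach it might grow, as the mesh is refined.

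In finite dimensions and for the separable bridge prior, Wu, Pan and Yang [19] replace positive definiteness by a local error bound, together with Kurdyka–Łojasiewicz and curve-ratio conditions. For the same prior without smoothing, local minimizers of least-squares models are always nondegenerate [13]. In function space, local superlinear convergence of semismooth Newton methods is established in [9, 18], and an order above one is obtained in [18] under an assumed growth condition on the near-critical sets. The mesh-independence theorem of [10] is local and relies on regularity and strict complementarity at the solution. The recent Hilbert space methods [1, 2] have sublinear global rates for general nonconvex problems, while their superlinear rates require local strong convexity and Dennis–Moré type conditions. Global bounds that are doubly logarithmic in the accuracy are known for smooth functions with an assumed quantitative strict saddle property [8].

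In this paper the hypotheses on the limit are replaced by noise in the data, in the spirit of smoothed analysis [17]; see [5] for recent work of this kind in continuous optimization. For a family of models containing the control problem of [12], we prove the following.

- With high probability, a deterministic $R$-regularized scheme converges superlinearly to a strict local minimizer from every starting point in a prescribed ball. The length of its global phase and the contraction estimate are uniform over all sufficiently fine meshes (Theorem 4.6).
- With a randomized continuation in the data, and a starting point independent of the noise, the length of the global phase is moreover polynomial in the parameters of the model (Theorem 4.6).
- For the undiscretized control problem in dimension at most three, with noise in all modes, Newton's method almost surely converges Q-quadratically near every local minimizer (Theorem 5.1).

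To our knowledge, no mesh-independent bound of this kind is available for concave priors without second-order or strict complementarity assumptions. The key step is Proposition 4.4, which bounds the measure of the set where a function is close to the Huber threshold, for all approximately stationary points at once.

Several ideas are adapted from elsewhere. Lemma 4.2 is a quantitative form of Stampacchia's lemma [7, Lemma 7.7]. The reduction to finitely many modes follows the idea of determining modes [6], and Lemma 3.5 is a Sard–Smale argument [16] in the quantitative style of [20]. Following a random path along which the law of the data is controlled is an idea of [4], and the rarity of near-ties under random linear terms underlies [3].

The Huber parameter is fixed throughout, and integrals and linear algebra are taken to be exact. Our scheme uses the operators of [12] but not its trust-region update. Its parameters are chosen for the proofs and are far too conservative for computation.

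Section 2 introduces the model in Hilbert space. Section 3 presents the scheme and a convergence theorem whose constants do not involve the dimension. Section 4 verifies the hypotheses of that theorem uniformly in the mesh, and Sect. 5 proves the quadratic rate.

## 2 Variational model in Hilbert space

Let $U$ be a separable real Hilbert space with norm $\|\cdot\|$, and let $\Omega$ be a finite measure space. Let $G:U\to L^p(\Omega)$, with $2<p<\infty$, and $B:U\to\mathbb R^N$ be bounded linear operators. Given $\Theta\in C^2(U)$, $\alpha>0$ and a datum $b\in\mathbb R^N$, we consider

$$
\min_{u\in U}\ f(u;b)=\Theta(u)-b\cdot Bu+\alpha\int_\Omega j(Gu). \tag{2.1}
$$

The Euclidean norm and the measure of a set are both written $|\cdot|$.

### 2.1 Huber relaxation

Let $\psi$ be continuous, strictly increasing and concave on $[0,\infty)$, and $C^2$ on $(0,\infty)$. We fix $\gamma>0$ and suppose that $\Lambda:=\sup_{s\ge\gamma}|\psi''(s)|<\infty$. As in [12], the Huberized prior is

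$$
j(t)=\begin{cases}\dfrac{\psi'(\gamma)}{2\gamma}\,t^2,&|t|<\gamma,\\[2mm] \psi(|t|)-\psi(\gamma)+\dfrac{\gamma\psi'(\gamma)}2,&|t|\ge\gamma.\end{cases}
$$

The function $j$ is nonnegative, and $j'$ is bounded and Lipschitz. We set $j''(\pm\gamma):=\psi''(\gamma)$.

**Example 2.1** For the priors $s^q/q$ with $0<q<1$, and $qs/(1+qs)$ and $\log(1+qs)$ with $q>0$, the function $\psi''$ is bounded and Lipschitz on $[\gamma,\infty)$. Both constants, and $\psi'(\gamma)$, are polynomially bounded in $1/\gamma$.

The gradient, the generalized Hessian and the $R$-regularization are

$$
\begin{aligned}
g(u;b)&=\nabla\Theta(u)-B^*b+\alpha G^*j'(Gu),\\
H(u)&=\nabla^2\Theta(u)+\alpha G^*j''(Gu)\,G,\\
R(u)&=\alpha G^*\Big(\frac{j'(Gu)}{Gu}-j''(Gu)\Big)G,
\end{aligned}
$$

where $j'(t)/t$ is extended continuously to $t=0$. These are the operators of [12, Sect. 3.1] with the dual variable eliminated. Note that $H+R\succeq\nabla^2\Theta$. Since $j'$ is Lipschitz, Fubini's theorem gives, in the weak sense,

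$$
g(u+e;b)-g(u;b)=\int_0^1H(u+te)\,e\,dt. \tag{2.2}
$$

For a bounded function $c$, Hölder's inequality gives

$$
\|G^*c\,G\|\le\|G\|^2\|c\|_{L^{p/(p-2)}}. \tag{2.3}
$$

The next lemma is standard [9, 18].

**Lemma 2.2** *For every $u\in U$ we have $\|g(u+e;b)-g(u;b)-H(u+e)e\|=o(\|e\|)$ as $e\to0$.*

*Proof* The contribution of $\Theta$ is $o(\|e\|)$. For real $y,w$ write
$$j'(y+w)-j'(y)-j''(y+w)w=c(y,w)\,w,\qquad c(y,0)=0 .$$
The function $c$ is bounded, and $c(y,w)\to0$ as $w\to0$ for each $y$. This includes $y=\pm\gamma$, because $j''$ has one-sided limits there. Every sequence $e\to0$ has a subsequence with $Ge\to0$ almost everywhere. Along it, $c(Gu,Ge)\to0$ in $L^{p/(p-2)}$ by dominated convergence. Now apply (2.3). □

### 2.2 Standing assumptions

The datum is random, $b\sim\mathcal N(\bar b,\sigma^2I)$, and the algorithm does not use $\bar b$. The starting point is denoted by $u^0$.

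**Assumption 2.3** There are $M,D\ge1$ and an integer $K\ge\max\{20,N,M,D,\|B\|,1/\sigma\}$ such that the following hold, with $\mathbb B=\{u:\|u\|\le D\}$.

1. If $|b|\le M+1$, then $\{u:f(u;b)\le f(u^0;b)\}\subset\mathbb B$, and $f(\cdot;b)$ varies by at most $K$ on $\mathbb B$.
2. If $\|u\|\le D+1$, then $\|H(u)\|\le K$ and $K^{-1}I\preceq H(u)+R(u)\preceq KI$.
3. If $\|u\|\le D+1$, then
$$\langle H(u)v,v\rangle+K|Bv|^2\ge K^{-1}\|v\|^2\qquad\text{for all }v\in U. \tag{2.4}$$

Let $\lambda_{\min}(u)$ be the least point of the spectrum of $H(u)$. Since $B^*B$ has finite rank, (2.4) shows that $\lambda_{\min}(u)$ is an eigenvalue whenever it is below $1/K$.

The map $H$ is discontinuous in general. We shall need to control its variation only near approximately stationary points.

**Definition 2.4** Let $0<r\le1$ and $\omega>0$. A datum $b$ is *$(r,\omega)$-stable* if
$$\|H(u')-H(u)\|\le\omega\quad\text{whenever}\quad u\in\mathbb B,\ \ \|g(u;b)\|<r,\ \ \|u'-u\|\le r .$$

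The data that are not $(r,\omega)$-stable form an open set.

**Example 2.5** (Finite dimensions) Let $U=\mathbb R^N$ and $B=I$, and let $\Omega$ be finite. Suppose that $\nabla^2\Theta$ is positive definite, as in [12], and that $\Theta$ grows superlinearly. By compactness, Assumption 2.3 holds for every $M$ with suitable $D$ and $K$.

Let $\Sigma$ be the union of the hyperplanes $\{(Gu)_i=\pm\gamma\}$. Its Lipschitz image $g(\Sigma\cap\mathbb B;0)$ is a compact null set. For $b$ outside this set, points of $\mathbb B$ with small gradient keep a fixed distance from $\Sigma$. Since $H$ is uniformly continuous on compact sets disjoint from $\Sigma$, such a $b$ is $(r,\omega)$-stable for each $\omega$ and all small $r$. Thus Sect. 3 applies to this class, although this argument gives no useful lower bound on $r$.

## 3 Superlinearly convergent R-regularized Newton scheme

The scheme solves systems with the operator $H+\beta R$, where $\beta=1$ in a descent phase and $\beta=0$ afterwards. Assumption 2.3 is in force throughout this section. The parameters satisfy

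$$
1/r\in\mathbb N,\qquad 0<\kappa\le\frac1{2K},\qquad \varepsilon=\kappa r K^{-3}.
$$

We call $b$ *stable* if it is $(r,\kappa/8)$-stable. We call $u$ *$\varepsilon$-stationary* for $b$ if $u\in\mathbb B$ and $\|g(u;b)\|\le\varepsilon$. Eigenvectors are selected, and ties are broken, by fixed Borel rules.

### 3.1 Descent phase

**Algorithm 3.1** (Descent)

**Require:** a datum $b$ with $|b|\le M+1$ and a point $u$ with $f(u;b)\le f(u^0;b)$.

1. If $\|g(u;b)\|>\varepsilon$, solve $(H(u)+R(u))v=-g(u;b)$, set $u:=u+K^{-2}v$, and return to line 1.
2. If $\lambda_{\min}(u)<-\kappa$, take a corresponding unit eigenvector $v$ with $\langle g(u;b),v\rangle\le0$. If $f(u+rv;b)\le f(u;b)-\kappa r^2/4$, set $u:=u+rv$ and return to line 1.
3. Output $u$.

A *step* is one pass through this loop. It needs one linear solve or one computation of a least eigenpair.

**Lemma 3.2** *Algorithm 3.1 never increases $f(\cdot;b)$, and it stops after at most $1+2K^4/\varepsilon^2$ steps at an $\varepsilon$-stationary point $u$. If $b$ is stable, then $\lambda_{\min}(u)\ge-\kappa$.*

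*Proof* In line 1 put $a=-\langle g,v\rangle$. Then $a\ge\|v\|^2/K$ and $a\ge\|g\|^2/K$. For $0\le t\le K^{-2}$, as long as the segment from $u$ to $u+tv$ lies in the ball of radius $D+1$, (2.2) gives
$$f(u+tv;b)\le f(u;b)-ta+\tfrac12Kt^2\|v\|^2\le f(u;b)-\tfrac12ta .$$
The segment therefore stays in the sublevel set and cannot leave $\mathbb B$. Hence line 1 decreases $f$ by at least $\varepsilon^2/(2K^3)$. An accepted move in line 2 decreases $f$ by at least as much. Since $f$ varies by at most $K$ on $\mathbb B$, the bound on the number of steps follows.

Let $b$ be stable and $\lambda_{\min}(u)<-\kappa$ in line 2. Then
$$f(u+rv;b)\le f(u;b)+\tfrac12r^2(-\kappa+\kappa/8),$$
so the move is accepted and the algorithm does not stop at $u$. □

### 3.2 Newton phase

The second phase is the iteration

$$
u^{k+1}=u^k-H(u^k)^{-1}g(u^k;b),\qquad k\ge1. \tag{3.1}
$$

**Lemma 3.3** *Let $b$ be stable with $|b|\le M$. Let $u^1$ be $\varepsilon$-stationary, with $f(u^1;b)\le f(u^0;b)$ and $\lambda_{\min}(u^1)\ge\kappa$. Then (3.1) is well defined and converges Q-superlinearly to a strict local minimizer $u^*$, with $f(u^*;b)\le f(u^0;b)$ and $H(u^*)\succeq\frac\kappa2I$. The errors $e^k=u^k-u^*$ satisfy $\|e^1\|\le r/2$ and $\|e^{k+1}\|\le\frac12\|e^k\|$. If $b$ is also $(t,\omega(t))$-stable for all $t\in(0,1]$, then, whenever $e^k\neq0$,*

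$$
\|e^{k+1}\|\le4\kappa^{-1}\omega(\|e^k\|)\,\|e^k\|. \tag{3.2}
$$

*Proof* Let $W$ be the closed ball of radius $r$ about $u^1$. By stability, $H\succeq\frac\kappa2I$ on $W$, and any two values of $H$ on $W$ differ by at most $\kappa/4$. Thus $f(\cdot;b)$ is strongly convex on $W$ and has a unique minimizer $u^*$ there. From
$$0\ge f(u^*;b)-f(u^1;b)\ge-\varepsilon\|e^1\|+\tfrac\kappa4\|e^1\|^2$$
we get $\|e^1\|\le4\varepsilon/\kappa\le r/2$. So $u^*$ is interior to $W$ and $g(u^*;b)=0$. Also $u^*\in\mathbb B$, since $f(u^*;b)\le f(u^0;b)$.

If $\|e^k\|\le r/2$, then $u^k\in W$, and (2.2) yields
$$e^{k+1}=H(u^k)^{-1}\int_0^1\big(H(u^k)-H(u^*+te^k)\big)e^k\,dt .$$
Hence $\|e^{k+1}\|\le\frac12\|e^k\|$, and induction applies. Superlinear convergence follows from Lemma 2.2 and $\|H(u^k)^{-1}\|\le2/\kappa$. For (3.2), compare both Hessians in the integral with $H(u^*)$, using Definition 2.4 at $u^*$. □

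### 3.3 Nearly singular Hessians

Lemmas 3.2 and 3.3 leave open the case $|\lambda_{\min}|\le\kappa$. In that case the data of nearby stationary points are confined to a thin slab.

**Lemma 3.4** *Let $u$ and $u'$ be $\varepsilon$-stationary for $b$ and $b'$, respectively. Put $c=b+KBu$ and $c'=b'+KBu'$.*

*(i) We have $\|u-u'\|\le K^2|c-c'|+2K\varepsilon$.*

*(ii) Suppose that $b$ is stable, $|\lambda_{\min}(u)|\le\kappa$ and $\|u-u'\|\le r$. Then*
$$|\ell\cdot(b-b')|\le4K\big(\kappa\|u-u'\|+\varepsilon\big)$$
*for a unit vector $\ell\in\mathbb R^N$ that depends only on $u$.*

*Proof* Put $e=u-u'$. By (2.2),

$$
\Big\|\int_0^1H(u-te)\,e\,dt-B^*(b-b')\Big\|\le2\varepsilon. \tag{3.3}
$$

Test (3.3) with $e$ and use (2.4). This gives
$$K^{-1}\|e\|^2\le(c-c')\cdot Be+2\varepsilon\|e\|,$$
and (i) follows from $\|B\|\le K$.

For (ii), let $v$ be a unit eigenvector for $\lambda_{\min}(u)$. Testing (3.3) with $v$ gives
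$$|Bv\cdot(b-b')|\le(\kappa+\kappa/8)\|e\|+2\varepsilon .$$
By (2.4), $K|Bv|^2\ge K^{-1}-\kappa\ge1/(2K)$, so $|Bv|\ge1/(2K)$. Take $\ell=Bv/|Bv|$. □

**Lemma 3.5** *Consider the stable data $b$ with $|b|\le M$ that admit an $\varepsilon$-stationary point with $|\lambda_{\min}|\le\kappa$. They are contained in a set of probability at most $K^{10N}\kappa$.*

*Proof* For each such pair $(b,u)$, the vector $c=b+KBu$ lies in $[-2K^3,2K^3]^N$. Put $s_0=rK^{-3}$, so that $\varepsilon=\kappa s_0$. Cover the large cube by at most $(K^4/s_0)^N$ cubes of diameter $s_0$.

In each small cube that is hit, fix one pair $(b,u)$, and let $(b',u')$ be any other pair belonging to it. Lemma 3.4(i) gives $\|u-u'\|\le2K^2s_0\le r$. Consequently
$$|b-b'|\le s_0+K^2\|u-u'\|\le3K^4s_0,\qquad|\ell\cdot(b-b')|\le3K^4\kappa s_0,$$
the second bound by Lemma 3.4(ii). These data $b'$ lie in a box of volume $(6K^4s_0)^N\kappa$. The total volume of the boxes is at most $(6K^8)^N\kappa$, and the density of $b$ is at most $K^N$. □

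### 3.4 The overall algorithm

Lemma 3.5 treats all stationary points at once, at the price of a $\kappa$ that is exponentially small in $N$. The randomized variant below controls only the point that is actually computed. It approaches the given datum along a random walk of random length.

**Algorithm 3.6** (Two-phase $R$-regularized Newton scheme)

**Require:** $u^0$, $b$, and the parameters $K$, $M$, $r$.

*Phase I, deterministic variant.* Set $\kappa=K^{-10N-1}$. Let $u^1$ be the output of Algorithm 3.1 for $(b,u^0)$.

*Phase I, randomized variant.* Set $\kappa=K^{-16}$, $s=K^{-13}r$ and $T=K^{20}r^{-2}$.

1. Draw $n$ uniformly from $\{1,\dots,T\}$, and draw independent $\eta_1,\dots,\eta_n\sim\mathcal N(0,s^2I)$.
2. Set $b_t=b-\sum_{i=t+1}^n\eta_i$ for $0\le t\le n$, and set $x_{-2}=x_{-1}=u^0$.
3. For $t=0,\dots,n$, let $y$ minimize $f(\cdot;b_t)$ over $\{u^0,x_{t-2},x_{t-1}\}$. If $|b_t|\le M+1$, let $x_t$ be the output of Algorithm 3.1 for $(b_t,y)$. Otherwise set $x_t=y$.
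4. Set $u^1=x_n$.

*Phase II.* Run (3.1) from $u^1$.

Since $b_n=b$, both variants solve the problem for the given datum.

**Theorem 3.7** (Global and superlinear convergence) *Let Assumption 2.3 hold. For $|b|\le M$, Phase I takes at most $K^{20N+13}r^{-2}$ steps in the deterministic variant and at most $K^{63}r^{-4}$ steps in the randomized variant.*

*Outside an event of probability at most $5/K$, the following holds: if $|b|\le M$ and $b$ is stable, then Phase II has all the properties stated in Lemma 3.3. In the randomized variant, $u^0$ is fixed independently of $b$. In the deterministic variant, one event serves for all $u^0$ satisfying Assumption 2.3.*

*Proof* The step counts follow from Lemma 3.2, since the randomized variant calls Algorithm 3.1 at most $T+1$ times. In both variants $f(u^1;b)\le f(u^0;b)$. By Lemmas 3.2 and 3.3, it remains to bound the probability of
$$\mathcal E=\{|b|\le M,\ b\text{ is stable},\ |\lambda_{\min}(u^1)|\le\kappa\}.$$
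For the deterministic variant, Lemma 3.5 gives the bound $1/K$. We treat the randomized variant in three steps.

*Step 1: change of law.* We have $b_t=b_{t-1}+\eta_t$, and $x_t\in\mathbb B$ is a function of $b_0,\dots,b_t$. Thus $\mathcal E$ is determined by $(n,\eta,b_0)$. Given $(n,\eta)$, the law of $b_0$ is $\mathcal N(\bar b-\sum_i\eta_i,\sigma^2I)$. Its total variation distance from $\mathcal N(\bar b,\sigma^2I)$ is at most $|\sum_i\eta_i|/\sigma$. Since $Ts^2=K^{-6}$,
$$\mathbb E|b_n-b_0|\le s\sqrt{NT}\le K^{-5/2}.$$
At a cost of $1/K$ in probability, we may therefore take $b_0\sim\mathcal N(\bar b,\sigma^2I)$ independent of $(n,\eta)$, and read $b$ as $b_n$.

The event $|b_n-b_0|>1$ has probability at most $1/K$. So it suffices to show that $\mathbb P(\mathcal E)\le3/K$ for each fixed $b_0$ with $|b_0|\le M+1$. For the analysis, continue the process $(b_t,x_t)$ to all $t\le T+2$ with further independent increments. It is then independent of $n$.

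*Step 2: consecutive points are close on average.* Put $v_t=\mathbb Ef(x_t;b_t)$. Since $f$ is affine in $b$, we have $\mathbb Ef(x_t;b_{t'})=v_t$ for $t'\ge t$. Line 3 therefore gives $v_{t+1}\le v_t$. It also gives $f(x_{t+2};b_{t+2})\le\min\{X,Y\}$, where
$$X=f(x_t;b_{t+2}),\qquad Y=f(x_{t+1};b_{t+2}).$$
Given the process up to time $t+1$, the difference $X-Y$ is Gaussian with standard deviation $s|B(x_{t+1}-x_t)|$. Whatever its mean, its expected modulus is at least $\sqrt{2/\pi}$ times this deviation. From $\min\{X,Y\}=\frac12(X+Y-|X-Y|)$ we obtain

$$
v_{t+2}\le v_t-\frac s{\sqrt{2\pi}}\,\mathbb E|B(x_{t+1}-x_t)|. \tag{3.4}
$$

For $t\le T+2$ we have $|v_t-\mathbb Ef(x_t;b_0)|\le K^2s\sqrt{N(T+2)}\le1$. By Assumption 2.3, any two of these $v_t$ differ by at most $2K$. Summing (3.4) over $t=1,\dots,T$ gives
$$\mathbb E|B(x_{n+1}-x_n)|\le\frac{4K\sqrt{2\pi}}{sT}\le11K^7s .$$
By Markov's inequality, each of the bounds

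$$
|B(x_{n+1}-x_n)|\le K^9s,\qquad|\eta_{n+1}|\le K^2s \tag{3.5}
$$

fails with probability at most $1/K$.

*Step 3: the next increment must lie in a slab.* Suppose that $\mathcal E$ and (3.5) hold. Then $|b_{n+1}|\le M+1$, so $x_n$ and $x_{n+1}$ are $\varepsilon$-stationary for $b_n$ and $b_{n+1}$. Lemma 3.4(i) gives
$$\|x_{n+1}-x_n\|\le2K^{12}s+2K\varepsilon\le r .$$
Lemma 3.4(ii) then gives $|\ell\cdot\eta_{n+1}|\le8K\kappa r=8K^{-2}s$, where $\ell$ depends only on $x_n$. Given $n$ and the process up to time $n$, this has probability at most $8K^{-2}\le1/K$. Hence $\mathbb P(\mathcal E)\le3/K$. □

## 4 Sparse optimal control and mesh independence

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We equip $H_0^1(\Omega)$ with the norm $\|u\|=\|\nabla u\|_{L^2}$, and write $S=(-\Delta)^{-1}$ for the Dirichlet solution operator. For a closed subspace $U_h\subset H_0^1(\Omega)$, let $S_h:L^2(\Omega)\to U_h$ be the Galerkin solution operator, and put
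$$h:=\|S-S_h\|_{L^2\to H_0^1}.$$
The choice $U_h=H_0^1(\Omega)$ gives $h=0$. For linear finite elements on shape-regular meshes of a convex polyhedron, $h$ is at most a constant times the mesh size.

Given an integer $m\ge0$ and $\mu>0$, we consider

$$
\min_{u\in U_h}\ J_h(u)=\frac12\|S_h^mu-z\|_{L^2}^2+\frac\mu2\|u\|^2+\alpha\int_\Omega j(u)\,dx. \tag{4.1}
$$

For $m=1$ this is the Huberized control problem of [12, Sect. 4.4] without control constraints. For $m=0$ it is a denoising model. From now on, $\psi''$ is bounded and Lipschitz on $[\gamma,\infty)$, as in Example 2.1.

Let $(\lambda_i,\varphi_i)$ be the Dirichlet eigenpairs of $-\Delta$, in increasing order, orthonormal in $L^2$, and with $\varphi_1>0$. Let $N$ be the number of eigenvalues not exceeding $\lambda_*:=\max\{\lambda_1,4\alpha\Lambda/\mu\}$. The datum is

$$
z=\bar z+\sigma\sum_{i=1}^N\xi_i\varphi_i, \tag{4.2}
$$

where $\bar z\in L^2(\Omega)$ is arbitrary and the $\xi_i$ are independent standard normal variables. Any further independent noise in $L^2(\Omega)$ can be absorbed into $\bar z$ by conditioning.

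Fix $\delta\in(0,1)$, and let $Q\ge2$ be an upper bound for

$$
\alpha,\ \ \mu,\ \ \mu^{-1},\ \ \gamma^{-1},\ \ \psi'(\gamma),\ \ \Lambda,\ \ \operatorname{Lip}(\psi''|_{[\gamma,\infty)}),\ \ \|\bar z\|_{L^2},\ \ \sigma,\ \ \sigma^{-1},\ \ \delta^{-1}. \tag{4.3}
$$

We write $X\lesssim Y$ if $X\le Q^cY$ with $c$ depending only on $\Omega$ and $m$. In this section, constants $C$ and all exponents likewise depend only on $\Omega$ and $m$. Comparison with a cube containing $\Omega$ gives $N\le C\lambda_*^{d/2}\lesssim1$.

Up to an additive constant, (4.1) has the form (2.1). Here $G$ is a Sobolev embedding of $U_h$ into some $L^p(\Omega)$ with $p>2$, and
$$b_i=(z,\varphi_i),\qquad(Bu)_i=(S_h^mu,\varphi_i),\qquad\Theta(u)=\tfrac12\|S_h^mu\|_{L^2}^2-(z_\perp,S_h^mu)+\tfrac\mu2\|u\|^2,$$
where $z_\perp$ is the part of $\bar z$ orthogonal to $\varphi_1,\dots,\varphi_N$. The gradient is

$$
g_h(u;b)=\mu u+S_h\big(\alpha j'(u)+S_h^m(S_h^mu-z)\big). \tag{4.4}
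$$

We write $g$ for the gradient of the undiscretized problem.

**Lemma 4.1** *There are $M,D,K\lesssim1$ and $h_0\in(0,1]$ with $1/h_0\lesssim1$ such that Assumption 2.3 holds for every $U_h$ with $h\le h_0$ and every $u^0\in U_h$ with $\|u^0\|\le Q$. They can be chosen so that $\mathbb P(|b|>M)\le\delta/4$, $D\ge Q$ and $5/K\le\delta/4$.*

*Proof* Take $M=1+\|\bar z\|_{L^2}+4\sigma\sqrt N/\delta$ and use Markov's inequality. For $|b|\le M+1$ we have
$$f(u;b)\ge\tfrac\mu2\|u\|^2-C\|z\|_{L^2}\|u\|,\qquad f(u^0;b)\lesssim1 .$$
This gives $D\lesssim1$, and $|f(\cdot;b)|\lesssim1$ on $\mathbb B$. The second condition follows from $\|j''\|_\infty\lesssim1$, $0<j'(t)/t\le\psi'(\gamma)/\gamma$ and $\nabla^2\Theta\succeq\mu I$.

For the third condition, note that $\|S^m-S_h^m\|_{L^2\to L^2}\le Ch$. Hence, for $v\in U_h$,
$$\|v\|_{L^2}^2\le\lambda_*^{2m}\sum_{i\le N}(S^mv,\varphi_i)^2+\frac{\|v\|^2}{\lambda_*}\le2\lambda_*^{2m}|Bv|^2+\Big(C\lambda_*^{2m}h^2+\frac1{\lambda_*}\Big)\|v\|^2 .$$
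Choose $h_0$ with $C\lambda_*^{2m}h_0^2\le1/\lambda_*$. Since $\alpha\Lambda/\lambda_*\le\mu/4$,
$$\langle H(u)v,v\rangle\ge\mu\|v\|^2-\alpha\Lambda\|v\|_{L^2}^2\ge\tfrac\mu2\|v\|^2-2\alpha\Lambda\lambda_*^{2m}|Bv|^2 .$$
It remains to take $K\lesssim1$ large enough. □

### 4.1 A locality inequality

If $Sw$ vanishes on a set, then $w$ vanishes almost everywhere on that set. We need a quantitative version that is uniform over all measurable sets.

**Lemma 4.2** *Let $\vartheta=1/112$. For all $w\in H_0^1(\Omega)$ and all measurable $E\subset\Omega$,*
$$\|w\|_{L^1(E)}\le C\,\|w\|^{1-\vartheta}\,\|Sw\|_{L^1(E)}^{\vartheta}.$$

*Proof* For $0<t\le1$, put $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>t\}$ and $E_t=E\cap\Omega_{2t}$. Let $0\le\chi\le1$ be a cutoff with compact support in $\Omega_t$, equal to one on $\Omega_{2t}$, and with $|\nabla\chi|\le C/t$.

Let $y\in H^2(\Omega_t)$ with $\|y\|_{H^2(\Omega_t)}\le tY$. For $a>0$, let $y_a=\max\{-a,\min\{y,a\}\}$. Integration by parts gives
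$$\int_{\{|y|<a\}}\chi|\nabla y|^2=-\int y_a\operatorname{div}(\chi\nabla y)\le CaY .$$
Split $E_t$ according to whether $|y|<a$. The Cauchy–Schwarz and Chebyshev inequalities give
$$\|\nabla y\|_{L^1(E_t)}\le C(aY)^{1/2}+Y\big(\|y\|_{L^1(E_t)}/a\big)^{1/2}.$$
Optimizing over $a$, we find

$$
\|\nabla y\|_{L^1(E_t)}\le CY^{3/4}\|y\|_{L^1(E_t)}^{1/4}. \tag{4.5}
$$

Now normalize $\|w\|=1$ and put $\iota=\|Sw\|_{L^1(E)}$. Caccioppoli's inequality, applied to the first and second derivatives of $Sw$, gives $\|Sw\|_{H^3(\Omega_t)}\le Ct^{-2}$. Apply (4.5) with $Y=Ct^{-3}$, first to $Sw$ and then to its first derivatives. Since $w=-\Delta Sw$, this gives $\|w\|_{L^1(E_t)}\le Ct^{-3}\iota^{1/16}$. As $|\Omega\setminus\Omega_{2t}|\le Ct$, we conclude that
$$\|w\|_{L^1(E)}\le C\big(t^{-3}\iota^{1/16}+t^{1/2}\big).$$
If $0<\iota\le1$, take $t=\iota^{1/56}$. If $\iota=0$, let $t\to0$. If $\iota>1$, the claim is trivial. □

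### 4.2 Level sets of approximately stationary points

Let $\nu$ be the probability measure on $\Omega$ with density proportional to $\varphi_1$. The next lemma shows that approximately stationary points for two different data cannot nearly agree on a large set.

**Lemma 4.3** *Let $|b|,|b'|\le M$ and $b'-b=(t,0,\dots,0)$. Let $0<a\le1$, and let $u,u'\in H_0^1(\Omega)$ have norm at most $D$, with $\|g(u;b)\|\le a$ and $\|g(u';b')\|\le a$. Then, with $\vartheta_1=\vartheta^{2m+1}$ and a constant $A\lesssim1$,*
$$|t|\;\nu(\{|u-u'|\le2a\})\le Aa^{\vartheta_1}.$$

*Proof* Put $E=\{|u-u'|\le2a\}$, and define
$$w=u-u'+t\lambda_1^m\varphi_1,\qquad\tilde w=\alpha\big(j'(u)-j'(u')\big)+S^{2m}w .$$
Since $j'$ is Lipschitz with $j'(0)=0$, the functions $\tilde w$ and $S^iw$, $0\le i\le2m$, belong to $H_0^1(\Omega)$ and have norms $\lesssim1$. By (4.4),
$$S\tilde w=g(u;b)-g(u';b')-\mu(u-u'),$$
so $\|S\tilde w\|_{L^1(E)}\lesssim a$. Lemma 4.2 gives $\|\tilde w\|_{L^1(E)}\lesssim a^\vartheta$.

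On $E$ we have $|j'(u)-j'(u')|\lesssim a$, and hence $\|S^{2m}w\|_{L^1(E)}\lesssim a^\vartheta$. After $2m$ further applications of Lemma 4.2 we obtain $\|w\|_{L^1(E)}\lesssim a^{\vartheta_1}$. Using $|u-u'|\le2a$ on $E$ once more gives $|t|\int_E\varphi_1\lesssim a^{\vartheta_1}$. □

**Proposition 4.4** (Quantitative strict complementarity) *There are $\theta_1>0$ and an event of probability at most $\delta/4$ outside of which the following holds. If $|b|\le M$, then for every $a>0$ and every $u\in H_0^1(\Omega)$ with $\|u\|\le D$ and $\|g(u;b)\|\le a$,*

$$
\big|\{x\in\Omega:\ \big||u(x)|-\gamma\big|\le a\}\big|\lesssim a^{\theta_1}. \tag{4.6}
$$

*Proof* Fix $a\in(0,1]$ and put $\rho=a^{\vartheta_1/4}$. Call a datum with $|b|\le M$ *thick* if some $u$ with $\|u\|\le D$ and $\|g(u;b)\|<a$ satisfies
$$\nu(\{|u-\gamma|\le a\})\ge\rho .$$
The thick data form a relatively open set.

Consider a line parallel to the first coordinate axis, and put $k=\lceil2/\rho\rceil\le3/\rho$. Suppose that the line contains $k$ thick data with mutual distances at least $9A\rho^2$. By Lemma 4.3, any two of the associated sets $\{|u-\gamma|\le a\}$ intersect in a set of $\nu$-measure at most $\rho^2/9$. Their union then has $\nu$-measure at least
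$$k\rho-\frac{k^2}2\cdot\frac{\rho^2}9\ge\frac32,$$
which is impossible.

The thick data on the line are therefore covered by fewer than $k$ intervals of length $18A\rho^2$. By Fubini's theorem, $b$ is thick with probability at most $54A\rho/\sigma\lesssim a^{\vartheta_1/4}$. The same holds with $-\gamma$ in place of $\gamma$.

Sum these probabilities over both signs and all dyadic $a\le a_0$. The sum is at most $\delta/4$ for some dyadic $a_0$ with $1/a_0\lesssim1$. Outside the resulting event, the set $E$ in (4.6) satisfies $\nu(E)\lesssim a^{\vartheta_1/4}$ for every $a>0$. Indeed, for $a<a_0$ we use the dyadic number in $(a,2a]$, and for $a\ge a_0$ the bound is trivial.

It remains to pass to Lebesgue measure. In a Lipschitz domain, a point at distance $t$ from the boundary is joined to a fixed interior point by a Harnack chain of $O(1+|\log t|)$ balls. Harnack's inequality [7, Theorem 8.20] thus gives $\varphi_1\ge C^{-1}\operatorname{dist}(\cdot,\partial\Omega)^{k_0}$ for some $k_0\ge1$. For every $\tau>0$,
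$$|E|\le|\{\varphi_1\le\tau\}|+C\nu(E)/\tau\le C\tau^{1/k_0}+C\nu(E)/\tau .$$
Optimizing over $\tau$ proves (4.6). □

Some data must be excluded. Let $m=1$, and let $u\in C_c^\infty(\Omega)$ satisfy $0\le u\le\gamma$, with $u=\gamma$ on a ball. Then $u$ is stationary for $z=Su-\Delta(-\mu\Delta u+\alpha\psi'(\gamma)u/\gamma)$, and (4.6) fails as $a\to0$.

**Lemma 4.5** *There are $\theta\in(0,1]$ and $A_1\lesssim1$ with the following property. Outside the event of Proposition 4.4, if $|b|\le M$, then $b$ is $(t,A_1(t+h)^\theta)$-stable for (4.1), for every $t\in(0,1]$ and every $U_h$ with $h\le1$.*

*Proof* Let $u,u'\in U_h$ satisfy $\|u\|\le D$, $\|g_h(u;b)\|<t$ and $\|u'-u\|\le t$. By (4.4), $\|g(u;b)-g_h(u;b)\|\le A_0h$ with $1\le A_0\lesssim1$. Hence
$$\|g(u;b)\|\le a:=2A_0(t+h)^{1/2}.$$
Consider the set
$$Z=\{\big||u|-\gamma\big|\le a\}\cup\{|u'-u|>a\}.$$
Proposition 4.4 and Chebyshev's inequality give $|Z|\lesssim(t+h)^{\theta_1/2}+t$.

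Outside $Z$, the values $|u|$ and $|u'|$ lie on the same side of $\gamma$, so $|j''(u')-j''(u)|\lesssim|u'-u|$ there. Thus $j''(u')-j''(u)$ has $L^1$-norm $\lesssim(t+h)^{\theta_1/2}+t$ and $L^\infty$-norm $\lesssim1$. Interpolation to $L^{p/(p-2)}$ and (2.3) complete the proof, because $\nabla^2\Theta$ is constant. □

### 4.3 Mesh-independent convergence

**Theorem 4.6** (Mesh-independent global and superlinear convergence) *Consider (4.1), with $\psi''$ bounded and Lipschitz on $[\gamma,\infty)$, with the datum (4.2), and with $Q$ as in (4.3). There are $c,\theta>0$, depending only on $\Omega$ and $m$, such that the following holds with*
$$\Gamma=Q^c\quad\text{(randomized variant)},\qquad\Gamma=Q^{cN}\quad\text{(deterministic variant)},$$
*for a choice of $K,M,r$ in Algorithm 3.6 that does not depend on $U_h$.*

*Let $U_h$ satisfy $0\le h\le1/\Gamma$, and let $u^0\in U_h$ satisfy $\|u^0\|\le Q$. In the randomized variant, $u^0$ is fixed independently of the noise. Then, with probability at least $1-\delta$:*

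*(i) Phase I takes at most $\Gamma$ steps.*

*(ii) The iterates $u^k$ converge Q-superlinearly to a strict local minimizer $u^*$ of $J_h$, with $J_h(u^*)\le J_h(u^0)$ and $H(u^*)\succeq\Gamma^{-1}I$.*

*(iii) For all $k\ge1$,*
$$\|u^{k+1}-u^*\|\le\min\Big\{\tfrac12,\ \Gamma\big(\|u^k-u^*\|+h\big)^\theta\Big\}\,\|u^k-u^*\| .$$

*(iv) Every accuracy $\mathrm{tol}\in(0,\frac14)$ with $\mathrm{tol}\ge h$ is reached within $C(\log\Gamma+\log\log(1/\mathrm{tol}))$ steps of Phase II.*

*Proof* Take $M,D,K,h_0$ from Lemma 4.1, and $\kappa$ as prescribed by the variant. Let $1/r$ be the least positive integer with $A_1(2r)^\theta\le\kappa/8$. Then $1/\kappa$ and $1/r$ are at most $Q^{c'}$ in the randomized variant, and at most $Q^{c'N}$ in the deterministic one, with $c'$ depending only on $\Omega$ and $m$. Choose $c$ so large that $\Gamma$ exceeds $1/r$, $1/h_0$, $2/\kappa$, $4A_1/\kappa$ and the step count in Theorem 3.7.

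With probability at least $1-\delta/2$, we have $|b|\le M$ and Lemma 4.5 applies. Since $h\le r$, the datum is then stable. Theorem 3.7 excludes a further event of probability at most $\delta/4$. This proves (i) and (ii), and (iii) follows from Lemma 3.3 and (3.2).

For (iv), put $q_k=2\Gamma\|u^k-u^*\|^\theta$. The error is initially below one and is at least halved at each step, so $q_k\le\frac12$ after $C\log\Gamma$ steps. As long as the error is at least $h$, (iii) gives $q_{k+1}\le q_k^{1+\theta}$. □

For a fixed prior from Example 2.1, the randomized bound is polynomial in $1/\gamma$, $1/\mu$, $1/\sigma$ and $1/\delta$. We also obtain the function space form of the second-order hypothesis of [12, Theorem 3.8].

**Corollary 4.7** *Let $U_h=H_0^1(\Omega)$. Almost surely, at every local minimizer $u^*$ of (4.1), the set $\{|u^*|=\gamma\}$ is null, $H$ is norm-continuous, and $\lambda_{\min}(u^*)>0$.*

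*Proof* Take $Q$ large and $\delta=1/Q$, with the parameters of the deterministic variant. Note that $N$ does not depend on $Q$. With probability at least $1-1/Q$, Proposition 4.4 and Lemmas 4.5 and 3.5 apply to all stationary points of norm at most $Q$. They give the first two properties, and $|\lambda_{\min}(u^*)|>\kappa$. Continuity of $H$ at $u^*$ and (2.2) exclude $\lambda_{\min}(u^*)<0$ at a local minimizer. Now let $Q\to\infty$. □

## 5 Quadratic convergence in function space

For $h=0$, Theorem 4.6 gives the order $1+\theta$ with controlled constants, but $\theta$ is very small. If all modes are noisy, the asymptotic order is at least two. The constants in this section may depend on the datum and on the minimizer.

**Theorem 5.1** (Quadratic convergence) *Consider (4.1) with $U_h=H_0^1(\Omega)$, $d\le3$ and $m\ge1$, and with $\psi''$ bounded and Lipschitz on $[\gamma,\infty)$. Let $z=\bar z+\sum_{i\ge1}\sigma_i\xi_i\varphi_i$, where all $\sigma_i>0$ and $\sum_i\sigma_i^2<\infty$. Almost surely, every local minimizer $u^*$ has the following properties.*

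*(i) $\nabla u^*$ does not vanish on $\{|u^*|=\gamma\}$.*

*(ii) The iteration (3.1) converges Q-quadratically in $H_0^1(\Omega)$ to $u^*$ from every sufficiently close point.*

*Proof* The noise is the sum of the noise in (4.2), with $\sigma=\min_{i\le N}\sigma_i$, and an independent remainder in $L^2(\Omega)$. So Corollary 4.7 applies.A stationary point solves
$$-\mu\Delta u=-\alpha j'(u)-S^m(S^mu-z).$$
Both $u$ and the last term belong to $H^2_{\rm loc}\subset C^{0,1/2}_{\rm loc}$. Schauder estimates give $u\in C^{2,1/2}_{\rm loc}$, with local bounds that are uniform for bounded $\|u\|$ and $\|z\|_{L^2}$. Moreover, $u$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$ [7, Theorem 8.30].

(i) We treat the level $\gamma$; the level $-\gamma$ is identical. Call $(z,u,x)\in L^2\times H_0^1\times\Omega$ a *critical triple* if $u$ is stationary for $z$, $u(x)=\gamma$ and $\nabla u(x)=0$. By the local bounds, these triples form a closed set. Fix one, $(z_0,u_0,x_0)$, such that $\lambda_{\min}(u_0)>0$ and $\{|u_0|=\gamma\}$ is null. Let $V\subset\Omega$ be a closed ball about $x_0$.

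Put $\mathcal T=H(u_0)^{-1}S$. The function $v=\mathcal Tw$ solves
$$-\mu\Delta v+\alpha j''(u_0)v+S^{2m}v=w .$$
By interior $W^{2,4}$-estimates, $\mathcal T$ is bounded from $L^4(\Omega)$ to $H_0^1(\Omega)\cap C^1(V)$. Its range contains $C_c^\infty(\Omega)$. The span of the $\varphi_i$ is dense in $L^4(\Omega)$, and $S^m$ maps this span onto itself. Hence the span contains $\zeta_0,\dots,\zeta_d$ such that, for $v_i=\mathcal TS^m\zeta_i$, the vectors $(v_i(x_0),\nabla v_i(x_0))$ form a basis of $\mathbb R^{d+1}$.

Consider two critical triples $(z,u,x)$ and $(z+\sum_it_i\zeta_i,u',x')$ near the fixed one. Put $e=u'-u$ and $\bar c=\int_0^1j''(u+se)\,ds$. Subtracting the stationarity equations gives
$$e=\sum_it_iv_i+\alpha\mathcal T\big((j''(u_0)-\bar c)\,e\big).$$
Since $\{|u_0|=\gamma\}$ is null, dominated convergence shows that $\|j''(u_0)-\bar c\|_{L^{12}}$ tends to zero as the neighborhood shrinks. Using $H_0^1\subset L^6$ and Hölder's inequality, we obtain first $\|e\|\le C|t|$, and then
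$$\Big\|e-\sum_it_iv_i\Big\|_{C^1(V)}\le o(1)\,|t| .$$
In a sufficiently small neighborhood, therefore,
$$|t|\le C\,|(e(x'),\nabla e(x'))|=C\,\big|\big(u(x)-u(x'),\nabla u(x)-\nabla u(x')\big)\big|\le C'|x-x'| .$$

Consequently, on each affine space parallel to $\operatorname{span}\{\zeta_i\}$, the data of the critical triples in this neighborhood form a Lipschitz image of a subset of $\mathbb R^d$. Such an image is null in $\mathbb R^{d+1}$. The set of all these data is a projection of a Borel set, hence universally measurable. By Fubini's theorem it has probability zero, because finitely many Fourier coefficients of $z$ have a joint density and are independent of the others.

By separability, countably many such neighborhoods cover all triples of the kind fixed above. Together with Corollary 4.7, this proves (i).

(ii) By Corollary 4.7, $H(u)^{-1}$ is uniformly bounded near $u^*$. It therefore suffices to show that the remainder in Lemma 2.2 is $O(\|e\|^2)$ at $u^*$. Pointwise,
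$$|j'(u^*+e)-j'(u^*)-j''(u^*+e)e|\le Ce^2+C|e|\,\mathbf 1_{Z},\qquad Z=\{\big||u^*|-\gamma\big|\le|e|\}.$$
We test with $v\in H_0^1(\Omega)$. The first term contributes at most $C\|e\|^2\|v\|$, since $H_0^1\subset L^3$.

By (i), the compact set $\{|u^*|=\gamma\}$ is covered by finitely many open cubes in $\Omega$ on each of which, in suitable orthogonal coordinates, $u^*$ has constant sign and $|\partial_du^*|\ge C^{-1}$. Outside these cubes $\big||u^*|-\gamma\big|\ge C^{-1}$. There $\mathbf 1_Z\le C|e|$, and the previous bound applies.

In one of the cubes, let $\hat e(x')$ and $\hat v(x')$ be the maxima of $|e|$ and $|v|$ along the segment in direction $x_d$ over $x'$. On that segment, $Z$ has length at most $C\hat e(x')$. The contribution of the cube is thus at most
$$C\int\hat e^2\hat v\,dx'\le C\|\hat e\|_{L^3}^2\|\hat v\|_{L^3}.$$
Finally, $\hat e^3\le C\int(|e|^3+e^2|\partial_de|)\,dx_d$. Integrating in $x'$ and using $H_0^1\subset L^4$ gives $\|\hat e\|_{L^3}\le C\|e\|$, and likewise for $v$. The remainder is therefore $O(\|e\|^2)$. □
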